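\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Non-parametric identification of demand in the asymmetric generalised newsvendor model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With linear costs, the optimal order quantities of a newsvendor at all cost ratios are the quantiles of demand, and so they determine its distribution. We study what they determine when excess and shortage carry two different convex costs. Our main theorem gives a condition on one Laplace transform of the costs under which the optimal orders, together with a specified finite list of expectations, determine every bounded demand distribution. Such a list exists for all convex polynomial costs. It is empty when both costs are of negative type. For power costs with real severities $a,b\ge1$ we obtain a complete answer: the orders and the first $2\lceil (a+b)/4\rceil-2$ moments determine the demand, and no shorter list of expectations does. Thus the orders alone suffice if and only if $a+b\le4$. For integer severities, exactly this many degrees of freedom are lost at every positive analytic density on a compact interval. We also give a strongly consistent estimator of demand based on order quantities.
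\end{abstract}

\section{Introduction}
A newsvendor fixes an order before demand is seen and then pays for the excess or the shortage. When both costs are linear, the optimal order is a quantile of demand, at a level set by the cost ratio. Knowing what to order at every cost ratio is therefore the same as knowing the demand distribution. For critical commodities the costs grow faster than linearly, and usually at different rates on the two sides. In this paper we ask how much of this equivalence survives. The answer decides whether a supplier can infer demand from orders, and whether orders computed under one assessment of severity can be converted into orders for another.

Piece-wise quadratic costs were studied by \citet{parlar}, convex shortage costs by \citet{gerchak}, and approximation algorithms for non-linear costs by \citet{halman}. \citet{ghosh} raised both the excess and the shortage to a common integer power $m$, the severity. They estimated the optimal order from a ratio of partial moments, and left the model with asymmetric weights open. In their first order condition this ratio takes the place of the distribution function. Its information content is the subject of the present work.

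Most work on unknown demand proceeds from information on demand to a decision. \citet{scarf} used the mean and the variance, and \citet{cristi} showed that distributions with matching moments can require very different orders. Decisions based on samples were analysed by \citet{levi} and \citet{besbes}; see \citet{chenma} for a survey. We go in the opposite direction, from the decisions to the demand.

In statistics, the optimal orders under non-linear costs are called M-quantiles \citep{breckling}, $L_p$-quantiles \citep{chen} or generalised quantiles \citep{bellini}. \citet{newey} showed that expectiles, which correspond to two quadratic costs, determine the distribution. \citet{jones} observed that M-quantiles are the ordinary quantiles of a transformed distribution, and our question is whether that transformation can be inverted. \citet{bignozzi} found coincidences between $L_p$-quantiles of different orders for Student distributions. For equal powers, the underlying equation is a generalised Abel equation, which classical methods reduce to a boundary value problem for an analytic function \citep[Chapter 6]{samko}. For $1<m<2$ the same ratio of partial moments gives the law of a stable-weighted random mean \citep{regazzini}. These methods depend on the two costs having a common degree of homogeneity. Our concern is with costs that lack it, for which we know of no general identification result in the literature.

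We make two contributions. First, we prove an identification theorem for general convex costs (Theorem~\ref{main}). It needs no smoothness of the demand and no relation between the two costs. The proof adapts the multiplier method for feedback systems with time-varying gain \citep{freedman,desoer}, with the ratio of expected marginal costs as the gain. Secondly, for power costs we find the exact amount of information that the orders lose (Theorems~\ref{power} and~\ref{analytic}). It depends only on the sum $a+b$ of the severities. Nothing is lost when $a+b\le4$, the mean and the variance make up the loss when $4<a+b\le8$, and two more moments are needed each time the sum passes a multiple of four. The last section discusses the limits of these results.

\section{Asymmetric Generalised Newsvendor Problem}
Let the demand $X\ge0$ have distribution $G$, which may have atoms and gaps. The cost of ordering $Q$ is
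\[
C(Q,X)=\begin{cases}C_e\,w_e(Q-X),& X\le Q,\\ C_s\,w_s(X-Q),& X>Q,\end{cases}
\]
and $\lambda=C_e/C_s\in(0,\infty)$ is the cost ratio. We assume the following throughout.
\begin{itemize}
\item[A1.] $w_e,w_s:[0,\infty)\to[0,\infty)$ are convex and vanish exactly at $0$.
\item[A2.] At least one of them is strictly convex.
\item[A3.] Their Laplace transforms converge on $\Pi=\{z\in\mathbb C:\Re z>0\}$.
\end{itemize}
By \emph{power costs} we mean $w_e(t)=t^a$ and $w_s(t)=t^b$, with real $a,b\ge1$ not both equal to $1$. Demand is bounded, except that for power costs we allow any demand with $E|X|^{a+b}<\infty$. The sign of $X$ plays no role in this section.

Let $\kappa_e$ be the measure on $[0,\infty)$ for which $\kappa_e[0,t]$ is the right derivative of $w_e$ at $t$, and define $\kappa_s$ likewise. By A1, both measures have $0$ in their support. For a signed measure $\nu$ put
\begin{equation}\label{AB}
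A_\nu(q)=\int\nu(-\infty,q-t]\,\kappa_e(dt),\qquad
B_\nu(q)=\int\nu(q+t,\infty)\,\kappa_s(dt).
\end{equation}
Both functions are right-continuous. When $\nu=G$ they are the expected marginal costs of excess and shortage, and the right derivative of $q\mapsto E_G[C(q,X)]$ is $C_s(\lambda A_G-B_G)$. For power costs,
\[
A_\nu(q)=a\int_{x\le q}(q-x)^{a-1}\,\nu(dx),\qquad
B_\nu(q)=b\int_{x>q}(x-q)^{b-1}\,\nu(dx).
\]
We write $A_f,B_f$ when $\nu$ has density $f$. Let $l\le r$ be the end points of the support of $G$. Define $\rho_G=A_G/B_G$ on $(-\infty,r)$ and $\rho_G=\infty$ on $[r,\infty)$. For $a=b=m$, the estimating function of \citet{ghosh} is $\rho_G/(1+(-1)^{m-1}\rho_G)$.

The following facts are standard \citep[cf.][]{jones,bellini}.

\begin{theorem}\label{basic}
The function $\rho_G$ and the optimal orders have the following properties.
\begin{itemize}
\item[I.] $\rho_G$ is right-continuous and non-decreasing, with limits $0$ and $\infty$. It vanishes on $(-\infty,l)$, and is positive, finite and strictly increasing on $(l,r)$.
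\item[II.] The expected cost has the unique minimiser $Q_G^*(\lambda)=\min\{q:\rho_G(q)\ge1/\lambda\}$. The \emph{order curve} $\lambda\mapsto Q_G^*(\lambda)$ and the function $\rho_G$ determine each other, and they determine $l$ and $r$.
\item[III.] On distributions supported in a fixed interval $[0,L]$, the map $G\mapsto Q_G^*(\lambda)$ is weakly continuous.
\end{itemize}
\end{theorem}
\begin{proof}
$A_G$ is non-decreasing, tends to $0$ at $-\infty$, vanishes to the left of $l$ and is positive to the right of $l$. The mirror statements hold for $B_G$. By A2, one of the two is strictly monotone on $(l,r)$. This gives I. The right derivative of the expected cost is then negative before $Q_G^*(\lambda)$ and positive after it, and $Q_G^*(\lambda)\le q$ exactly when $\rho_G(q)\ge1/\lambda$. This gives II. Weak convergence on $[0,L]$ implies uniform convergence of the expected costs on $[0,L]$, so III follows from uniqueness.
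\end{proof}

In particular, the order computed from the empirical distribution exists for every sample, and it is strongly consistent for bounded demand in the asymmetric model.

If $G_1$ and $G_2$ have the same order curve, they have the same $\rho,l,r$, and $\nu=G_1-G_2$ satisfies the linear equation
\begin{equation}\label{linear}
A_\nu(q)=\rho(q)B_\nu(q),\qquad q<r.
\end{equation}
Conversely, suppose $\nu$ has total mass zero, satisfies Eq.~\ref{linear} with $\rho=\rho_G$, and obeys $|\nu|\le G/2$. Then $G+\nu$ is a distribution with the same order curve as $G$. The distributions with a given order curve form a convex set, and we want to know its dimension.

\section{Non-parametric identification of demand under convex costs}
The costs enter our condition through the function
\begin{equation}\label{K}
K(z)=K_e(z)K_s(z),\qquad
K_e(z)=\int e^{-zt}\,\kappa_e(dt)=z^2\int_0^\infty e^{-zt}w_e(t)\,dt,\qquad z\in\Pi,
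\end{equation}
where $K_s$ is defined in the same way. It is positive on $(0,\infty)$ and bounded on $\Re z\ge1$. For power costs, $K(z)=\Gamma(a+1)\Gamma(b+1)z^{2-a-b}$.

\subsection{Properties of a bilinear form}
Write $\tilde f(z)=\int_{\mathbb R}e^{-zx}f(x)\,dx$. Let $Y$ be analytic on $\Pi$ and real on $(0,\infty)$. For real functions $f,g$ with $e^{-x}f,\,e^{x}g\in L^2(\mathbb R)$, define
\[
[Y;f,g]=\frac1{2\pi i}\int_{\Re z=1}Y(z)\tilde f(z)\tilde g(-z)\,dz
\]
whenever the integral converges absolutely. In P1--P3 below, $Y$ is bounded on $\Pi$.
\begin{itemize}
\item[P1.] There is a function $Y^*g$, linear in $g$, with $e^xY^*g\in L^2$ and $[Y;f,g]=\int f\cdot Y^*g$ for all $f$.
\item[P2.] If $g$ vanishes on $(t,\infty)$, then so does $Y^*g$.
\item[P3.] If $f$ has compact support, then $[Y;f,f]=\frac1{2\pi}\int_{\mathbb R}\Re Y(i\xi)\,|\tilde f(i\xi)|^2\,d\xi$.
\item[P4.] If $Y$ is possibly unbounded, $\Re Y>0$ on $\Pi$, $f$ has compact support and $[Y;f,f]$ is defined, then $[Y;f,f]\ge0$.
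\end{itemize}
For P1, define $Y^*g$ by $\widetilde{Y^*g}(-z)=Y(z)\tilde g(-z)$ on $\Re z=1$ and use Plancherel's theorem. By the Paley--Wiener theorem, $g$ vanishes on $(t,\infty)$ exactly when $e^{-tz}\tilde g(-z)$ belongs to the Hardy space $H^2$ of the half-plane $\Re z>1$. Multiplication by $Y$ preserves this space, which gives P2. For P3, move the line of integration to the imaginary axis; the integrand is in $H^1$ of the intervening strip. For P4, apply P3 to $Y/(1+\delta Y)$. This function is bounded, has positive real part and has modulus at most $|Y|$. Now let $\delta\downarrow0$ by dominated convergence on $\Re z=1$.

We also use two classical results, stated here without proof.

\begin{theorem}[Herglotz representation; see \citealp{donoghue}]\label{herglotz}
If $Z$ is analytic on $\Pi$ and $\Re Z>0$, there are a unique $c\ge0$ and a unique positive measure $\sigma$ with
\[
\Re Z(x+iy)=cx+\frac1\pi\int\frac{x\,\sigma(d\xi)}{x^2+(y-\xi)^2}.
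\]
For bounded $Z$, $\sigma(d\xi)=\Re Z(i\xi)\,d\xi$. Locally uniform convergence of such functions implies vague convergence of their measures.
\end{theorem}

\begin{theorem}[Convolution theorem; \citealp{titchmarsh}]\label{titch}
If $\mu_1,\mu_2$ are non-zero locally finite signed measures with supports bounded below, then $\inf\supp(\mu_1*\mu_2)=\inf\supp\mu_1+\inf\supp\mu_2$.
\end{theorem}

\subsection{Solution of the identification problem}
Let $D$ denote differentiation.

\begin{theorem}\label{main}
Let $p_1,p_2$ be non-zero real polynomials with $\deg p_2\le\deg p_1=N$. Suppose that
\begin{equation}\label{H}
H(z)=\frac{p_1(z)p_1(-z)}{p_2(z)p_2(-z)}\,K(z)
\end{equation}
is analytic on $\Pi$ and takes no value in $(-\infty,0]$ there. Let $G_1,G_2$ be bounded demand distributions with the same order curve, and suppose that
\begin{equation}\label{side}
E_{G_1}[g(X)]=E_{G_2}[g(X)]\quad\text{for every solution $g$ of } p_1(-D)g'=0.
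\end{equation}
Then $G_1=G_2$. In particular, if $K$ itself takes no value in $(-\infty,0]$ on $\Pi$, the order curve alone determines the demand.
\end{theorem}

Modulo constants, the functions $g$ form a space of dimension $N$. So the set of bounded demands with a given order curve has dimension at most $N$.

\begin{proof}
If $l=r$, both distributions are the same point mass. Assume $l<r$. Put $\nu=G_1-G_2$, $F(x)=\nu(-\infty,x]$, $A=A_\nu$ and $B=B_\nu$. The function $F$ is bounded and vanishes outside $[l,r)$. By Eq.~\ref{AB} and A3, $e^{-x}A$ and $e^xB$ are in $L^2$, and
\begin{equation}\label{transforms}
\tilde A(z)=K_e(z)\tilde F(z),\qquad \tilde B(-z)=-K_s(z)\tilde F(-z),\qquad \Re z=1.
\end{equation}
Let $W$ be the principal square root of $H$. It is real on $(0,\infty)$, and $\Re W>0$ on $\Pi$. For $\varepsilon>0$ set
\[
Z_\varepsilon=\frac1{W+\varepsilon}.
\]
Then $Z_\varepsilon$ is bounded, $\Re Z_\varepsilon>0$ and $|WZ_\varepsilon|\le1$. We evaluate $[Z_\varepsilon;A,B]$ in two ways.

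\emph{Step 1: an upper bound from the costs.} Since $\int g\,d\nu=-\int g'F$, Eq.~\ref{side} says that $\int x^je^{-\zeta x}F(x)\,dx=0$ whenever $\zeta$ is a root of $p_1$ of multiplicity greater than $j$. Hence $p_2\tilde F/p_1$ is entire. It is of exponential type and, as $\deg p_2\le\deg p_1$, square integrable on the imaginary axis. By the Paley--Wiener theorem it equals $\tilde V$ for a real, compactly supported $V\in L^2$. Moreover
\[
K(z)\tilde F(z)\tilde F(-z)=W(z)^2\,\tilde V(z)\tilde V(-z).
\]
Use Eq.~\ref{transforms} and the identity $W^2Z_\varepsilon=W-\varepsilon WZ_\varepsilon$. They give
\begin{equation}\label{upper}
[Z_\varepsilon;A,B]=-[W^2Z_\varepsilon;V,V]
=-[W;V,V]+\varepsilon[WZ_\varepsilon;V,V]\le\varepsilon\|V\|_2^2 .
\end{equation}
Here $[W;V,V]$ converges absolutely because the other two forms in $V$ do. The inequality follows from P4, P3 and $|WZ_\varepsilon|\le1$.

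\emph{Step 2: positivity from the order curve.} Let $u=Z_\varepsilon^*B$ and $B^t=B\,\mathbb I_{[t,\infty)}$. Since $B$ vanishes on $[r,\infty)$, each $B^t$ has compact support. By P2, $u=0$ on $(r,\infty)$, and $u=Z_\varepsilon^*B^t$ on $(t,\infty)$. Also $A=0$ on $(-\infty,l)$, and $\rho(q)=\int_{[l,q]}d\rho$ for $l\le q<r$. Therefore, by P1 and Eq.~\ref{linear},
\[
[Z_\varepsilon;A,B]=\int_l^r\rho Bu\,dq
=\int_{[l,r)}\Big(\int_t^rBu\,dq\Big)d\rho(t)
=\int_{[l,r)}[Z_\varepsilon;B^t,B^t]\,d\rho(t).
\]
Fubini's theorem applies because $\int_l^r\rho|Bu|=\int_l^r|Au|<\infty$. With P3 and Eq.~\ref{upper} we obtain
\begin{equation}\label{key}
\int_{[l,r)}\int_{\mathbb R}\big|\widetilde{B^t}(i\xi)\big|^2\,\Re Z_\varepsilon(i\xi)\,d\xi\,d\rho(t)\le2\pi\varepsilon\|V\|_2^2 .
\end{equation}

\emph{Step 3: $B$ vanishes on $(l,r)$.} Let $c$ and $\sigma$ represent $1/W$ as in Theorem~\ref{herglotz}. Since $\rho$ is strictly increasing, any set of full $d\rho$-measure is dense in $(l,r)$.

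Suppose first that $\sigma\ne0$, and fix $\omega\in\supp\sigma$. As $\varepsilon\downarrow0$, the measures $\Re Z_\varepsilon(i\xi)\,d\xi$ converge vaguely to $\sigma$. By Eq.~\ref{key} and Fatou's lemma, $\int|\widetilde{B^t}(i\xi)|^2\sigma(d\xi)=0$ for $d\rho$-almost every $t$. The integrand is continuous, so $\int_t^re^{-i\omega x}B(x)\,dx=0$ for a dense set of $t$, and hence for all $t\in(l,r)$. Thus $B=0$ almost everywhere on $(l,r)$.

Suppose next that $\sigma=0$. Then $1/W=cz$ with $c>0$, and
$\Re Z_\varepsilon(i\xi)=\varepsilon c^2\xi^2/(1+\varepsilon^2c^2\xi^2)$.
Divide Eq.~\ref{key} by $\varepsilon$ and let $\varepsilon\downarrow0$. By monotone convergence, $\int\xi^2|\widetilde{B^t}(i\xi)|^2d\xi<\infty$ for a dense set of $t$. For such $t$, the function $B^t$ agrees almost everywhere with a continuous function. It vanishes to the left of $t$ and is right-continuous, so $B(t)=0$. Right-continuity now gives $B=0$ on $(l,r)$.

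\emph{Step 4.} By Eq.~\ref{linear}, $\kappa_e*F=A$ vanishes almost everywhere on $(-\infty,r)$. Since $\inf\supp\kappa_e=0$ and $F$ vanishes on $[r,\infty)$, Theorem~\ref{titch} forces $F=0$.
\end{proof}

We call a cost $w$ \emph{of negative type} if $w(t)=\int_{[0,\infty)}\omega^{-2}(1-\cos\omega t)\,\eta(d\omega)$ for some positive measure $\eta$, the integrand being $t^2/2$ at $\omega=0$. This means that the second derivative of $w(|x|)$ is positive definite; see \citet{schoenberg}. Examples are $t^a$ for $1\le a\le2$, $\log\cosh t$, $\sqrt{1+t^2}-1$, $t-\log(1+t)$, $(1+t)\log(1+t)$, and their positive combinations.

\begin{corollary}\label{none}
The order curve determines a bounded demand in each of the following cases.
\begin{itemize}
\item[I.] Both $w_e$ and $w_s$ are of negative type.
\item[II.] $w_e$ and $w_s$ are finite sums of powers $t^\alpha$, $\alpha\ge1$, with positive coefficients, and their highest exponents add up to at most $4$.
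\end{itemize}
\end{corollary}
\begin{proof}
In case I, $K_e(z)=\int z(z^2+\omega^2)^{-1}\eta(d\omega)$ has positive real part on $\Pi$, and so does $K_s$. Hence $|\arg K|<\pi$. In case II, $K$ is a positive combination of powers $z^{-\gamma}$ with $0\le\gamma\le2$, and by A2 some $\gamma$ is positive. So $\Im K$ and $\Im z$ have opposite signs off the real axis, while $K>0$ on it.
\end{proof}

\begin{corollary}\label{finite}
Let $w_e$ and $w_s$ be finite real linear combinations of powers $t^\alpha$, $\alpha\ge1$, for instance polynomials. Then Theorem~\ref{main} applies with a polynomial $p_1$ whose roots are on the imaginary axis. Thus a bounded demand is determined by its order curve and finitely many numbers $E[X^je^{i\omega X}]$, where the pairs $(j,\omega)$ depend only on $w_e$ and $w_s$.
\end{corollary}
\begin{proof}
$K$ is a finite linear combination of real powers of $z$, so it is asymptotic to a single power at $0$ and at $\infty$. It therefore has finitely many zeros in $\overline\Pi\setminus\{0\}$, and none of them is real. Let $p_0$ be the real monic polynomial whose roots are the zeros of $K$ in $\Pi$, with multiplicity. The product $p_0(z)p_0(-z)$ is positive on both axes, and $K_0(z)=K(z)/(p_0(z)p_0(-z))$ has no zero in $\Pi$. Its argument $\vartheta$, taken to be $0$ on $(0,\infty)$, is a bounded harmonic function that is odd in $\Im z$.

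For $\xi>0$, $\Im K(i\xi)$ is a finite combination of powers of $\xi$. It has finitely many zeros or vanishes identically. Hence there are points $0=\omega_0<\omega_1<\dots<\omega_J<\omega_{J+1}=\infty$ and integers $n_0,\dots,n_J$ such that $|\vartheta(i\xi)+2\pi n_j|\le\pi$ for $\omega_j<\xi<\omega_{j+1}$. Define coprime monic $p_1,p_2$ by
\[
\frac{p_1(z)}{p_2(z)}=\frac{z^{2n_0}}{p_0(z)}\prod_{j=1}^J(z^2+\omega_j^2)^{n_j-n_{j-1}} .
\]
At $z=i\xi$ with $\xi>0$, the argument of $z^2+\omega^2$ is $0$ for $\xi<\omega$ and $\pi$ for $\xi>\omega$. So $\arg H$ is a bounded harmonic function whose boundary values lie in $[-\pi,\pi]$ outside a finite set. It vanishes on $(0,\infty)$, and the maximum principle gives $|\arg H|<\pi$ on $\Pi$.

It remains to compare the degrees, which are both even. If $\deg p_2>\deg p_1$, then $H(x)=O(x^{-4})$ as $x\to\infty$. But Harnack's inequality for $\Re\sqrt H$ gives $H(x)\ge H(1)/x^2$ for $x\ge1$. Hence $\deg p_2\le\deg p_1$.
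\end{proof}

For example, if $w_e(t)=w_s(t)=t+t^3$, then $K(z)=(1+6z^{-2})^2$. With $p_1=z^2$ and $p_2=z^2+6$ we get $H=1$. The order curve, the mean and the variance then determine the demand.

\subsection{Estimation of demand from order quantities}
Let demand lie in a known interval $[0,L]$, and let the costs satisfy the hypothesis of Theorem~\ref{main}. Let $g_1,\dots,g_N$ be a real basis of the functions in Eq.~\ref{side} modulo constants, and let $\lambda_1,\lambda_2,\dots$ be dense in $(0,\infty)$. Suppose we are given strongly consistent estimates $\hat Q_{n,i}$ of $Q_G^*(\lambda_i)$ and $\hat\gamma_{n,j}$ of $E_G[g_j(X)]$. Let $\hat G_n$ minimise
\[
\sum_{i\ge1}2^{-i}\min\{1,|Q_{G'}^*(\lambda_i)-\hat Q_{n,i}|\}+\sum_{j=1}^N\big|E_{G'}[g_j(X)]-\hat\gamma_{n,j}\big|
\]
over the distributions $G'$ on $[0,L]$.

\begin{theorem}
Almost surely, $\hat G_n\to G$ weakly. The optimal order under $\hat G_n$ is then strongly consistent for every other pair of costs satisfying A1--A3 and every cost ratio.
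\end{theorem}
\begin{proof}
By Theorem~\ref{basic}, the criterion is continuous on a compact set, so a minimiser exists. Almost surely, its value at $G$ tends to zero, and so does its minimum. Every limit point of $\hat G_n$ thus has the same expectations of the $g_j$ as $G$, and the same orders at the $\lambda_i$. Order curves are right-continuous in $\lambda$, so the two curves coincide. Theorem~\ref{main} identifies the limit point as $G$. The last claim follows from part III of Theorem~\ref{basic}.
\end{proof}

For a common cost of negative type, the error in the demand has an explicit bound in terms of the error in the orders. The left side below is the energy distance generated by the cost.

\begin{theorem}
Let $w_e=w_s=w$ be of negative type, let $G_1,G_2$ be supported in $[0,L]$, and put $\nu=G_1-G_2$. Then
\[
0\le-\iint w(|x-y|)\,\nu(dx)\nu(dy)\le4\,w'(L+)\int_0^\infty\frac{|Q^*_{G_1}(\lambda)-Q^*_{G_2}(\lambda)|}{(1+\lambda)^2}\,d\lambda .
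\]
\end{theorem}
\begin{proof}
For compactly supported $f\in L^2$ let $\mathcal Q(f)=[K_e;f,f]=\int f\cdot(\kappa_e*f)$. This quadratic form is non-negative by P4. With $F(x)=\nu(-\infty,x]$, integration by parts shows that the middle expression in the theorem is $2\mathcal Q(F)$.

Let $\tau_i=\rho_{G_i}/(1+\rho_{G_i})$, which is a distribution function, and let $S=A_{G_2}+B_{G_2}$. Then
\[
(1-\tau_1)A_\nu-\tau_1B_\nu=(\tau_1-\tau_2)S .
\]
Multiply by $F$ and integrate, writing $\tau_1(q)=\int_{t\le q}d\tau_1(t)$ and $1-\tau_1(q)=\int_{t>q}d\tau_1(t)$. This gives
\[
\int\big\{\mathcal Q(F\,\mathbb I_{(-\infty,t)})+\mathcal Q(F\,\mathbb I_{[t,\infty)})\big\}\,d\tau_1(t)=\int(\tau_1-\tau_2)SF\,dq .
\]
The left side is at least $\mathcal Q(F)/2$. The right side is at most $w'(L+)\int|\tau_1-\tau_2|\,dq$. Finally, $Q^*_{G_i}(\lambda)$ is the quantile of $\tau_i$ at level $1/(1+\lambda)$, so $\int|\tau_1-\tau_2|\,dq$ equals the integral over $\lambda$ in the statement.
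\end{proof}

\section{Exact loss of information under power costs}
For power costs put
\[
k=\Big\lceil\frac{a+b}4\Big\rceil-1,\qquad\text{so that}\quad 4k<a+b\le4k+4 .
\]
Take $p_1=z^{2k}$ and $p_2=1$ in Theorem~\ref{main}. Then $H$ is a positive multiple of $z^{4k+2-a-b}$, and the exponent lies in $[-2,2)$. So the order curve and the first $2k$ moments determine a bounded demand. We now extend this to unbounded demand and show that $2k$ is the exact number.

\begin{theorem}\label{power}
Consider power costs and demands with $E[X^{a+b}]<\infty$.
\begin{itemize}
\item[I.] The order curve and $E[X],\dots,E[X^{2k}]$ determine the demand distribution.
\item[II.] There is a convex set of dimension $2k$ of demand distributions with a common order curve. Hence no list of fewer than $2k$ expectations can replace the moments in I.
\end{itemize}
In particular, the order curve determines every such demand if and only if $a+b\le4$.
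\end{theorem}

For a signed measure $\nu$ write $\mathcal E_s(\nu)=\iint|x-y|^s\nu(dx)\nu(dy)$. The next lemma is the classical conditional definiteness of power kernels.

\begin{lemma}\label{sign}
Let $4k<s\le4k+2$ and $\int|x|^s\,d|\nu|<\infty$. If $\int x^jd\nu=0$ for $0\le j\le2k$, then $\mathcal E_s(\nu)\le0$.
\end{lemma}
\begin{proof}
If $s=4k+2$, the binomial theorem gives $\mathcal E_s(\nu)=-\binom{4k+2}{2k+1}(\int x^{2k+1}d\nu)^2$. Otherwise, let $T$ be the Taylor polynomial of the cosine of degree $4k$. Then $T\ge\cos$, and $\int_0^\infty\{T(t\xi)-\cos t\xi\}\xi^{-1-s}d\xi=c_s|t|^s$ with $0<c_s<\infty$. Every monomial of $T((x-y)\xi)$ has degree at most $2k$ in $x$ or in $y$, so it integrates to zero. By Fubini's theorem, $c_s\mathcal E_s(\nu)=-\int_0^\infty|\int e^{i\xi x}d\nu|^2\xi^{-1-s}d\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}, part I]
Let $\nu$ be the difference of two distributions with the same order curve and the same first $2k$ moments. We may assume $l<r$. It suffices to show that $A_\nu=B_\nu=0$ almost everywhere on $(l,r)$, since Step 4 in the proof of Theorem~\ref{main} then applies. The argument below does not use the sign of the demand. After a reflection if necessary, we may therefore assume $b>1$.

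Let $J$ be either $B_\nu$ or $\int_q^\infty B_\nu$. In both cases $J$ is locally absolutely continuous and tends to zero at $r$. Since $\rho(q)=\int_{t\le q}d\rho(t)$,
\[
\int_{(-\infty,r)}J^2\,d\rho=-2\int_{-\infty}^r\rho JJ'\,dq .
\]
Replace $\rho B_\nu$ by $A_\nu$ on the right, and evaluate the Beta integral over $q$ between two demand values $x<y$. The two choices of $J$ give
\begin{align*}
\int_{(-\infty,r)}B_\nu(t)^2\,d\rho(t)&=\frac{\Gamma(a+1)\Gamma(b+1)}{\Gamma(a+b-1)}\,\mathcal E_{a+b-2}(\nu),\\
\int_{(-\infty,r)}\Big(\int_t^\infty B_\nu\Big)^2d\rho(t)&=\frac{\Gamma(a+1)\Gamma(b+1)}{\Gamma(a+b+1)}\,\mathcal E_{a+b}(\nu).
\end{align*}
Since $\rho|B_\nu|=|A_\nu|\le A_{|\nu|}$, the same Beta integrals with $|\nu|$ show that $\int\rho|JJ'|<\infty$. This justifies each use of Fubini's theorem.

One of $a+b-2$ and $a+b$ lies in $(4k,4k+2]$. By Lemma~\ref{sign}, the corresponding $J$ vanishes $d\rho$-almost everywhere, and by continuity on all of $(l,r)$. So $B_\nu$ and $A_\nu=\rho B_\nu$ vanish there.
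\end{proof}

\subsection{Demand distributions with an iso-elastic order curve}
For part II we look for demands whose optimal order is a power of the cost ratio. The Mellin transform then turns Eq.~\ref{linear} into a difference equation, whose solutions can be multiplied by periodic functions. This is the device behind the classical examples of indeterminate moment problems, which go back to Stieltjes.

\begin{proof}[Proof of Theorem~\ref{power}, part II]
Fix $h>a+b$ and put $\beta=h-b+1>1$. For $c,p>0$ and $\Re s>-p$ define
\[
n_{c,p}(t)=\frac{e^{-pt}(1-e^{-ct})}{t(1-e^{-t})(1-e^{-ht})},\qquad
\Psi_{c,p}(s)=\int_0^\infty(e^{-st}-1+st)\,n_{c,p}(t)\,dt .
\]
Note that $t^2n_{c,p}(t)\to c/h$ as $t\downarrow0$. By the L\'evy--Khintchine formula, $e^{\Psi_{c,p}(s)}=E[e^{-sY_{c,p}}]$ for a real random variable $Y_{c,p}$. Gauss's integral for the digamma function gives
\[
\frac d{ds}\{\Psi_{c,p}(s+h)-\Psi_{c,p}(s)\}
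=\int_0^\infty e^{-(s+p)t}\frac{1-e^{-ct}}{1-e^{-t}}\,dt
=\frac d{ds}\log\frac{\Gamma(s+p+c)}{\Gamma(s+p)} .
\]
Let $X=\exp(Y_{a,h}-Y_{b,\beta})$, with the two variables independent. Then
\[
M(s)=E[X^s]=\exp\{\Psi_{b,\beta}(s)+\Psi_{a,h}(-s)\},\qquad-\beta<\Re s<h,
\]
and for some constant $c_0>0$,
\begin{equation}\label{difference}
M(s)\frac{\Gamma(a+1)\Gamma(-s)}{\Gamma(a-s)}
=c_0\,M(s+h)\frac{\Gamma(b+1)\Gamma(s+\beta)}{\Gamma(s+\beta+b)},\qquad-\beta<\Re s<0 .
\end{equation}

We next find the decay of $M$ on vertical lines. For real $v>-p$,
\[
\Psi_{c,p}(v)-\Re\Psi_{c,p}(v+i\xi)=\int_0^\infty(1-\cos\xi t)\,e^{-vt}n_{c,p}(t)\,dt\sim\frac{\pi c}{2h}|\xi|
\]
as $|\xi|\to\infty$, locally uniformly in $v$. This follows by rescaling $t$ and using dominated convergence. Hence
\begin{equation}\label{decay}
|M(v+i\xi)|=\exp\Big\{-\Big(\frac{\pi(a+b)}{2h}+o(1)\Big)|\xi|\Big\}.
\end{equation}
Eq.~\ref{difference} continues $M$ meromorphically to the strip $-\beta-1<\Re s<h+1$. Its only poles there are $-\beta$ and $h$, and both are simple with non-zero residue. The gamma ratios grow at most polynomially, so the upper bound in Eq.~\ref{decay} holds locally uniformly in this larger strip.

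Since $k<(a+b)/4$, the integrals
\[
f_j(x)=\frac1{2\pi i}\int_{\Re s=0}M(s)\,e^{2\pi ijs/h}\,x^{-s-1}\,ds,\qquad x>0,\quad|j|\le k,
\]
converge absolutely, and $f_{-j}=\overline{f_j}$. Moving the contour to $\Re s=-\beta-\frac12$ and to $\Re s=h+\frac12$ shows that each $f_j$ is asymptotic to a non-zero multiple of $x^{\beta-1}$ at $0$, and to a non-zero multiple of $x^{-h-1}$ at $\infty$. By Mellin inversion, $\int x^sf_j(x)\,dx=M(s)e^{2\pi ijs/h}$ for $-\beta<\Re s<h$. In particular, the $f_j$ are linearly independent and each has integral $1$.

The function $f_0$ is the density of $X$. Both $Y_{a,h}$ and $Y_{b,\beta}$ have exponentially decaying characteristic functions. Their densities are therefore real analytic, and so positive almost everywhere. It follows by convolution that $f_0>0$ on $(0,\infty)$. With the asymptotics above, this gives $|f_j|\le Cf_0$ for a constant $C$.

For any $f$ with $|f|\le Cf_0$ and for $-\beta<\Re s<0$, Beta integrals give
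\begin{align*}
\int_0^\infty q^{s-a}A_f(q)\,dq&=\frac{\Gamma(a+1)\Gamma(-s)}{\Gamma(a-s)}\int_0^\infty x^sf(x)\,dx,\\
\int_0^\infty q^{s-a}\,q^{h+a-b}B_f(q)\,dq&=\frac{\Gamma(b+1)\Gamma(s+\beta)}{\Gamma(s+\beta+b)}\int_0^\infty x^{s+h}f(x)\,dx .
\end{align*}
The factor $e^{2\pi ijs/h}$ has period $h$. So Eq.~\ref{difference} and uniqueness of Mellin transforms yield
\[
A_{f_j}(q)=c_0\,q^{h+a-b}B_{f_j}(q),\qquad q>0,\quad|j|\le k .
\]
For all sufficiently small $\theta\in\mathbb C^k$, the functions $f_0+\Re\sum_{j=1}^k\theta_j(f_j-f_0)$ are therefore distinct positive densities with the common order curve $(c_0\lambda)^{-1/(h+a-b)}$. Their moments of every positive order below $h$ are finite.
\end{proof}

\subsection{Bounded demand distributions with an analytic density}
For integer severities the full loss occurs at every sufficiently regular bounded demand. We use the following result on irregular singular points.

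\begin{theorem}[Hukuhara--Turrittin; see \citealp{wasow}, Theorem 19.1]\label{ode}
A homogeneous linear differential equation with coefficients meromorphic at $t=0$ has a basis of formal solutions $e^{E(t)}t^\gamma S(t)$. Here, for some integer $n\ge1$, $E$ is a polynomial in $t^{-1/n}$, and $S$ is a polynomial in $\log t$ whose coefficients are formal power series in $t^{1/n}$. In every sufficiently narrow sector with vertex $0$, each formal solution of this form is the asymptotic expansion of an analytic solution.
\end{theorem}

Such expansions may be differentiated in the interior of the sector.

\begin{theorem}\label{analytic}
Let $a,b$ be integers, and let $G$ have a density that is positive and real analytic on $[0,1]$. Then the demands with the same order curve as $G$ form a convex set of dimension exactly $2k$.
\end{theorem}
\begin{proof}
The dimension is at most $2k$ by Theorem~\ref{main}. For the lower bound it suffices to find $2k+1$ linearly independent bounded complex functions $f$ on $[0,1]$ with $A_f=\rho_GB_f$ on $[0,1)$. Their real and imaginary parts then span a real space that contains $2k$ independent solutions with integral zero, and small multiples of these can be added to the density of $G$.

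By reflection, assume $d=b-a\ge0$. The function $R=(b!/a!)\rho_G$ is analytic on $[0,1)$. It has a zero of order $a$ at $0$ and a pole of order $b$ at $1$. Suppose $y\in C^\infty[0,1]$ is $O((1-q)^b)$ and satisfies
\begin{equation}\label{odeq}
Ry-(-1)^by^{(d)}=P\quad\text{on }[0,1)
\end{equation}
for a polynomial $P$ of degree less than $a$. Put $f=(-1)^by^{(b)}$, so that also $f=(Ry)^{(a)}$. Taylor's formula at $1$ gives $B_f=b!\,y$. Taylor's formula at $0$ gives $A_f=a!\,Ry$. So $f$ is a bounded solution, and it determines $y$. It remains to count the functions $y$.

Let $d=0$. Then $y=P/(R-(-1)^b)$. For odd $b$, every $P$ is allowed. For even $b$, $P$ must vanish at the one point where $R=1$, which is a simple root because $R'>0$ on $(0,1)$. This leaves $b$ or $b-1$ dimensions, respectively, and both numbers equal $2k+1$.

Let $d\ge1$. In the variable $t=1-q$ we have $R\sim ct^{-b}$ with $c>0$, and Eq.~\ref{odeq} reads
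\[
y=R^{-1}\{P+(-1)^aD_t^dy\}.
\]
The operator $R^{-1}D_t^d$ raises the order of vanishing at $t=0$ by at least $b-d=a\ge1$. So for each $P$, iteration gives a formal power series solution that is $O(t^b)$. This series also solves the homogeneous equation obtained by differentiating Eq.~\ref{odeq} $a$ times. By Theorem~\ref{ode} it is the expansion of a true solution $y$, which is smooth up to $t=0$. For this $y$ the left side of Eq.~\ref{odeq} is a polynomial with expansion $P$, and so it equals $P$. We thus obtain $a$ solutions with independent right sides.

For $P=0$ the equation is $D_t^dy=(-1)^aRy$. As $b>d$, its $d$ formal solutions have exponents given to leading order by $E'(t)^d\sim(-1)^act^{-b}$, that is,
\[
E(t)\sim-\omega\,c^{1/d}\,\frac da\,t^{-a/d},\qquad\omega^d=(-1)^a .
\]
The roots with $\Re\omega>0$ give independent solutions that vanish at $t=0$ with all their derivatives. These roots are $\omega=e^{i\pi j/d}$ with $j\equiv a\pmod2$ and $|j|<d/2$.

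All the solutions found extend to $q\in[0,1)$, where the equation is regular. The interval $[d/2,d/2+2a)$ contains exactly $a$ integers $j\equiv a\pmod 2$. Hence the total count is the number of such $j$ in $(-d/2,d/2+2a)$. Writing $j=a+2n$, this is the number of integers $n$ with $|n|<(a+b)/4$, which is $2k+1$.
\end{proof}

\subsection{$Unif(0,1)$ demand distribution}
For $a=b=m$, uniform demand has the order curve $1/(1+\lambda^{1/m})$ \citep[see][]{ghosh}. This example shows how large the ambiguity becomes at high severity.

\begin{theorem}
Let $f$ be any probability density on $[0,1]$ and let $\varepsilon>0$. For every sufficiently large real $m$, there is a density within $L^1$-distance $\varepsilon$ of $f$ whose optimal order at severity $a=b=m$ is exactly $1/(1+\lambda^{1/m})$ for all $\lambda$.
\end{theorem}
\begin{proof}
For integers $|j|<m/2$ put $\Lambda_j(x)=1-x+e^{2\pi ij/m}x$ and $\varphi_j=\Lambda_j^{-m-1}$ on $[0,1]$, with principal powers. Then $\Lambda_j(0)^{-m}=\Lambda_j(1)^{-m}=1$, so $\int_0^1\varphi_j=0$ for $j\ne0$. The derivative of $|x-q|^m\Lambda_j(x)^{-m}$ in $x$ is $m\operatorname{sgn}(x-q)|x-q|^{m-1}\Lambda_j(q)\varphi_j(x)$. Therefore, for $0\le q\le1$,
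\[
A_{\varphi_j}(q)=\frac{q^m}{\Lambda_j(q)},\qquad B_{\varphi_j}(q)=\frac{(1-q)^m}{\Lambda_j(q)} .
\]
So every positive density in the span of the $\varphi_j$ has $\rho(q)=(q/(1-q))^m$, and hence the stated order curve.

Choose a strictly positive trigonometric polynomial density $\sum_jc_je^{-2\pi ijx}$ within $\varepsilon/2$ of $f$. For fixed $j$, $\varphi_j(x)\to e^{-2\pi ijx}$ uniformly as $m\to\infty$. For large $m$, the function $\sum_jc_j\varphi_j$ is thus a positive density within $\varepsilon$ of $f$.
\end{proof}

The effect is visible at low severity. For $m=4$, the density $1+\frac16\Re(1-x+ix)^{-5}$ has mean $19/36$, yet it calls for the same order as uniform demand at every cost ratio.

\section{Discussion}
We have studied how far the optimal orders determine demand once the costs are non-linear and asymmetric. For convex costs, Theorem~\ref{main} gives a sufficient condition that can be checked from the costs alone. It shows that nothing is lost for costs of negative type, and that at most finitely many numbers are lost for polynomial costs.

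For power costs the answer is exact. Linear excess with cubic shortage preserves all information on demand. Quadratic excess with cubic shortage, or linear excess with quartic shortage, leaves two degrees of freedom undetermined at every positive analytic density on $[0,1]$. In those cases no amount of data on optimal orders can recover the demand, while the mean and the variance are enough to complete it.

Two limitations should be noted. First, the condition on $K$ is not necessary for all convex costs. If $w_e(t)=t$ and $w_s(t)=t+t^4$, then $K(z)=1+24z^{-3}$ has zeros in $\Pi$. Yet Eq.~\ref{linear} becomes the homogeneous Volterra equation
\[
F(q)=-\frac{12\rho(q)}{1+\rho(q)}\int_q^r(x-q)^2F(x)\,dx,
\]
so bounded demand is identified. We do not know whether negative type is necessary when $w_e=w_s$. Secondly, when $a\ne b$ and the severities are not both integers, our examples for part II of Theorem~\ref{power} have unbounded support. We expect Theorem~\ref{analytic} to hold for these severities too, but have not proved it.

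\end{document}
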